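# On representing copulas by mixtures of a parametric family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of elliptical copulas and mixtures of Archimedean copulas are known to miss some copulas, because they inherit a symmetry. We determine what can be achieved by mixing any parametric family of copulas. No finite-dimensional family has dense mixtures. Nevertheless, every $M$-variate copula with an $L$-Lipschitz density is *exactly* a mixture of shuffles of Min with $O(M^4L^2)$ pieces. This is a Birkhoff–von Neumann theorem with a bounded number of pieces, valid in every dimension.

For every Hölder exponent below $1$, no finite-dimensional family gives such a representation of all Hölder balls. If the densities are bounded away from zero, the critical exponent drops to $1/2$. Below these thresholds we find the exact order of the error of the best $p$-dimensional family. Neither the thresholds nor the exponents of the rates depend on $M$.

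## 1. Introduction

This paper asks which copulas can be reached by mixing the members of a parametric family of copulas. A mixture $\pi_1G_1+\dots+\pi_RG_R$ of copulas is a copula whatever the weights, so mixing is a standard route to flexible dependence models. Khaled and Kohn (2017) showed that two popular choices of components cannot approximate everything: Archimedean mixtures are exchangeable, and elliptical mixtures are radially symmetric. To obtain universal approximation, they gave up the requirement that the components be copulas.

This leaves open whether a better family of copulas would succeed. Symmetry is easy to remove, and for ordinary densities the normal family already suffices. The usual argument, however, lets each component shrink to a point, which a copula cannot do.

We show that no parametric family succeeds for all copulas, but that an explicit one succeeds, with no error at all, on each Lipschitz ball of densities. We also find the worst-case error of the best family of dimension $p$ when any number of components is allowed. For large $p$ its order is as follows.

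| Target copulas | Distance | Optimal error |
|---|---|---|
| All copulas | uniform | $1/p$ |
| $s$-Hölder density, $s<1$ | $L_1$ | $(p\log p)^{-s/(1-s)}$ |
| Lipschitz density | $L_1$ | $0$ |
| $s$-Hölder density bounded below, $s<1/2$ | $L_1$ | $(p\log p)^{-s/(1-2s)}$ |
| The same, $s=1/2$ | $L_1$ | $e^{-\Theta(p)}$ |
| The same, $s>1/2$ | $L_1$ | $0$ |

We now review the closest earlier work. Wu, Wang and Walker (2014, 2015) build nonparametric priors by mixing skew-normal and Gaussian copulas. The negative results that we know of concern particular families. Besides those of Khaled and Kohn, Klötergens et al. (2026) observe that a mixture of Gaussian copulas has density at least one at the centre of the cube. Trutschnig and Úbeda-Flores (2026) show that mixtures of associative copulas are negligible among Schur-concave copulas. They strengthen a result of Šeliga, whose argument uses the extremality of shuffles, as does our Proposition 1.

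On the positive side, shuffles are dense (Mikusiński, Sherwood and Taylor, 1992; Mikusiński and Taylor, 2010), and so are Bernstein copulas (Sancetta and Satchell, 2004). There the number of parameters grows without bound as the error tends to zero. Exact representations go back to Birkhoff (1946), whose theorem on doubly stochastic matrices fails for arrays with three or more indices (see Linial and Luria, 2014). Sudakov (1979) proved that every bivariate copula with a density is a mixture of copulas carried by graphs of measure-preserving bijections. Those bijections are merely measurable. For Lipschitz densities, we replace them by interval exchanges with a bounded number of intervals, and we allow any $M$.

Section 2 presents the representation by shuffles. Section 3 gives the optimal rates. Section 4 treats the families in common use, and Section 5 concludes. All proofs are in Appendix A.

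## 2. Approximation properties of mixtures of shuffles

### 2.1 Mixtures, parametric families and shuffles

Fix $M\ge2$ and let $\mathcal C$ be the set of copulas on $[0,1]^M$. We identify a copula with its probability measure, and with its density when it has one. The uniform distance between distribution functions is denoted by $d$, and $(\mathcal C,d)$ is compact. We write $\|\cdot\|$ for the total variation norm, which is the $L_1$ norm for densities. Lipschitz and Hölder conditions refer to the maximum norm on $\mathbb R^M$.

For $\mathcal F\subset\mathcal C$, let $\operatorname{mix}\mathcal F$ be the $d$-closure of the set of finite mixtures of members of $\mathcal F$. By compactness, it consists of the copulas $\int G\,\pi(dG)$, where $\pi$ is a probability measure on the closure $\overline{\mathcal F}$.

We say that $\mathcal F$ has **dimension at most $p$** if, for each $0<\varepsilon\le1/2$, it can be covered by at most $\varepsilon^{-p}$ sets of $d$-diameter at most $\varepsilon$. A family that depends in a Lipschitz or Hölder way on a bounded Euclidean parameter has finite dimension.

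A **segment** of length $\ell$ is the image of Lebesgue measure on $[0,\ell]$ under a map $t\mapsto a+t\mathbf 1$ into the cube, where $\mathbf 1=(1,\dots,1)$. Its $j$th marginal density is the indicator of its $j$th projection. A **$k$-shuffle** is a copula that is a sum of at most $k$ segments. Its distribution function is
$$S(u)=\sum_{i=1}^k\Big(\min\big\{\ell_i,\ u_1-a_{i1},\dots,u_M-a_{iM}\big\}\Big)_+ .$$
The family $\mathcal S_k$ of $k$-shuffles is compact. It depends in a Lipschitz way on $k(M+1)$ parameters, so it has finite dimension.

### 2.2 Exact representation of smooth copulas

**Theorem 1.** *Let $C$ have a density $c$ such that $\log(1+c)$ is $L$-Lipschitz, where $L$ is a positive integer. Then there are $k\le7000M^4L^2$ and a probability measure $\pi$ on $\mathcal S_k$ such that*
$$C=\int_{\mathcal S_k}S\,\pi(dS).$$
*If also $c\ge\delta>0$, one can take $k\le1025M^4L/\delta$.*

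**Note 1.** The hypothesis holds if either $c$ or $\log c$ is $L$-Lipschitz. The density may vanish on open sets, or be exponentially large in $M$. If the partial derivatives of $\log c$ are bounded uniformly in $M$, then $L=O(M)$, and the number of parameters per component is polynomial in $M$. The linear dependence on $L$ in the second assertion is optimal (Remark 2).

Shuffles are singular, but the theorem also yields finite mixtures of densities. Let $\mathcal D_k$ consist of the checkerboard copulas obtained by averaging a $k$-shuffle over the cubes of a regular grid of any mesh.

**Corollary 1.** *The family $\mathcal D_k$ has finite dimension. Let $c$ be an $L$-Lipschitz copula density and $k=7000M^4L^2$. For every $R\ge1$ there is a mixture $g$ of at most $R$ densities from $\mathcal D_k$ with $\|c-g\|_\infty\le2LR^{-1/M}$.*

### 2.3 Copulas with tail dependence

Densities with tail dependence are unbounded. For them it is natural to measure smoothness in the logit coordinates $\log\{u_j/(1-u_j)\}$. In these coordinates, for example, the log-densities of the Clayton and Student copulas are Lipschitz.

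**Theorem 2.** *If $\log(1+c)$ is $L$-Lipschitz in logit coordinates, then for all $k$*
$$\inf_{G\in\operatorname{mix}\mathcal S_k}\|C-G\|\le Ke^{-\kappa\sqrt k},$$
*where $K,\kappa>0$ depend only on $M$ and $L$.*

## 3. Asymptotic properties of the best parametric family

For $0<s\le1$, let $\mathcal H(s,L)$ be the set of copulas whose densities satisfy $|c(u)-c(v)|\le L|u-v|^s$. Let $\mathcal H_\delta(s,L)$ be the subset with $c\ge\delta$. For a class $\mathcal K$ of copulas, define
$$E_p(\mathcal K)=\inf_{\mathcal F}\ \sup_{C\in\mathcal K}\ \inf_{G\in\operatorname{mix}\mathcal F}\|C-G\|,$$
where $\mathcal F$ ranges over all families of copulas of dimension at most $p$. The symbol $\asymp$ means that, for large $p$, the ratio of the two sides lies between positive constants depending only on $M,s,L,\delta$.

**Theorem 3.** *Let $L>0$ and $0<\delta<1$.*

1. *If $s<1$ and $L\ge10$, then $E_p(\mathcal H(s,L))\asymp(p\log p)^{-s/(1-s)}$.*
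2. *If $s<1/2$, then $E_p(\mathcal H_\delta(s,L))\asymp(p\log p)^{-s/(1-2s)}$.*
3. *If $s=1/2$, then $-\log E_p(\mathcal H_\delta(s,L))\asymp p$.*
4. *Each of the classes $\mathcal H(1,L)$ and $\mathcal H_\delta(s,L)$, $s>1/2$, is contained in $\operatorname{mix}\mathcal F$ for some $\mathcal F$ of finite dimension.*

Thus, for $L\ge10$, the mixtures of some finite-dimensional family contain $\mathcal H(s,L)$ if and only if $s\ge1$. For $\mathcal H_\delta(s,L)$ the condition is $s>1/2$. Part 1 needs some lower bound on $L$, because $L<1$ forces $c\ge1-L$.

**Note 2.** The thresholds have a simple interpretation. On a grid of mesh $1/n$, a copula must occupy at least $n$ cubes, whatever $M$ is. A perturbation of size $n^{-s}$ costs about $n^{-2s}$ units of information per occupied cube where the density is bounded below, and up to $n^{-s}$ where it can vanish. A family of dimension $p$ supplies about $p\log n$ units. The exponent $1/2$ is also that of Bernstein's theorem on absolutely convergent Fourier series.

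Without smoothness assumptions, we measure the error by $d$.

**Theorem 4.** *With the infimum again over families of dimension at most $p$,*
$$\inf_{\mathcal F}\ \sup_{C\in\mathcal C}\ d(C,\operatorname{mix}\mathcal F)\asymp1/p.$$

## 4. Mixtures of the standard families

### 4.1 Characterization of the families with dense mixtures

The following is an elementary instance of Milman's converse to the Krein–Milman theorem.

**Proposition 1.** *For any $\mathcal F\subset\mathcal C$, the sets $\operatorname{mix}\mathcal F$ and $\overline{\mathcal F}$ have the same interior in $\mathcal C$. In particular, finite mixtures of $\mathcal F$ are dense if and only if $\mathcal F$ is already dense.*

### 4.2 Approximation properties of tame families

Let $V(C)$ be the essential total variation on $(0,1)$ of
$$t\mapsto\partial_1C(t,\tfrac12,1,\dots,1)=\Pr(U_2\le\tfrac12\mid U_1=t).$$
Call a family **tame** if $V$ is bounded on it.

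**Remark 1.** This conditional probability is monotone for Gaussian and Student copulas, by direct calculation. It is also monotone for Archimedean copulas with completely monotone generators (Müller and Scarsini, 2005) and for extreme-value copulas (Garralda Guillem, 2000). For a $k$-shuffle it is the indicator of at most $k$ intervals, so $V\le2k$.

Every family definable in an o-minimal structure is tame, by cell decomposition (van den Dries, 1998). This covers fixed formulas built from algebraic operations, exponentials, multivariate normal distribution functions and inverse functions, by Speissegger (1999) and the derivative identities of Plackett (1954). The skew-normal family is an example.

**Proposition 2.** *The supremum of $V$ is the same on $\mathcal F$ and on $\operatorname{mix}\mathcal F$. For $0<a\le1$, the copula density*
$$1+a(1-2u_2)\sum_{l\ge1}2^{-l}\cos(2^l\pi u_1)$$
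*is $s$-Hölder for every $s<1$, and does not belong to $\operatorname{mix}\mathcal F$ for any tame $\mathcal F$.*

For tame families, therefore, the critical exponent remains $1$ even when the densities are bounded below. Shuffles attain it.

**Remark 2.** For a positive integer $r$, the density $1+\frac12(1-2u_2)\cos(2\pi ru_1)$ is at least $1/2$, is $(\pi r+1)$-Lipschitz, and has $V=r/2$. It can belong to $\operatorname{mix}\mathcal S_k$ only if $k\ge r/4$.

**Corollary 2.** *Let $\mathcal F$ be a finite union of families, each of which is tame, has finite dimension, consists of exchangeable copulas, or consists of radially symmetric copulas. Then $\operatorname{mix}\mathcal F$ is nowhere dense in $\mathcal C$.*

An estimator or posterior confined to such mixtures is therefore inconsistent on an open dense set of copulas. This remains so if the elliptical, Archimedean, extreme-value and skew-normal families are all pooled.

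## 5. Conclusion

The failures found by Khaled and Kohn are shared by every finite-dimensional family of copulas. They disappear once the target is confined to a Lipschitz ball, where mixtures of one explicit family are exact. For rougher targets, Theorems 3 and 4 give the order of the unavoidable error.

These results concern approximation, and we have not studied how to fit the mixtures. We do not claim that the powers in $M^4L^2$, or the power of $k$ in Theorem 2, are optimal.

## Appendix A. Proofs

A *grid* is a partition of each axis into finitely many intervals. A *cell* is a product of such intervals, which are its *sides*. A *slab* is the set of cells with a given $j$th side. The *$m$-grid* has $m$ equal intervals on each axis. Averaging a copula over its cells gives a copula within $d$-distance $M/m$.

The $j$th marginal density of a function or measure $f$ is written $f_j$. Constants $K,\kappa>0$ depend only on $M,s,L,\delta$ and may change from line to line. We use repeatedly that a random element of $\operatorname{mix}\mathcal F$ has its mean in $\operatorname{mix}\mathcal F$.

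### A.1 Two lemmas

The first lemma corrects margins linearly, so that the correction introduces no bias.

**Lemma 1.** *Let $0=t_0<\dots<t_q=1$, $I_i=[t_{i-1},t_i)$ and $I_{q+1}=\emptyset$. Let $b\ge0$ be constant on the cells of a grid that refines this partition on every axis, with all $b_j\le1$. Suppose that each function*
$$\varphi_{ji}(u_{-j})=\min\{b(u):u_j\in I_i\cup I_{i+1}\}$$
*has integral at least $1/2$.*

*Then there is a linear map $T$, determined by $b$ and the $t_i$, with the following properties. If $g=(g_1,\dots,g_M)$ are bounded functions with a common integral, then $Tg$ has margins $g_1,\dots,g_M$, and*
$$|Tg|\le M\big(7\|g\|_\infty+4\|g\|_*\big)\,b.\tag{1}$$
*Here $\|g\|_r=\max_j\|g_j\|_r$ and*
$$\|g\|_*=\max_{1\le i<q}\frac{\min\{\|g\|_1,\ 3\|g\|_\infty\min(t_i,1-t_i)\}}{|I_{i+1}|}.$$
*If the grid is refined so that each $g_j$ is constant on the intervals of axis $j$, then $Tg$ is constant on its cells.*

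**Proof.** Let $\gamma$ be the common integral and $B=\int b\ge1/2$. Put $\tilde g_j=g_j-\gamma b_j/B$. Then $\int\tilde g_j=0$, $|\tilde g_j|\le3\|g\|_\infty$ and $\|\tilde g_j\|_1\le2\|g\|_1$. Hence $\Gamma_{ji}=\int_0^{t_i}\tilde g_j$ vanishes for $i=0,q$, and otherwise satisfies $|\Gamma_{ji}|\le\|g\|_*|I_{i+1}|$. Define
$$g_{ji}=\Big(\tilde g_j+\frac{\Gamma_{j,i-1}}{|I_i|}\Big)1_{I_i}-\frac{\Gamma_{ji}}{|I_{i+1}|}1_{I_{i+1}},$$
omitting the last term when $i=q$. Each $g_{ji}$ has integral zero, and $\sum_ig_{ji}=\tilde g_j$. Set
$$Tg=\frac{\gamma b}{B}+\sum_{j,i}g_{ji}(u_j)\frac{\varphi_{ji}(u_{-j})}{\int\varphi_{ji}}.$$
The term $(j,i)$ has $j$th margin $g_{ji}$, and its other margins vanish. So $Tg$ has the required margins.

Where $g_{ji}\ne0$ we have $\varphi_{ji}/\int\varphi_{ji}\le2b$. Also $\sum_i|g_{ji}|\le3\|g\|_\infty+2\|g\|_*$. Since $2+6M\le7M$, this gives (1). The last assertion is clear from the formula. ∎

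The second lemma produces the shuffles. Its random rotations are those of systematic sampling (Madow, 1949).

**Lemma 2.** *Consider a grid with $n$ intervals in total over all axes. Let $G=\beta+\sum_iw_i\sigma_i$ be a copula, where $\beta\ge0$ is a density constant on cells, the $\sigma_i$ are segments, and $0\le w_i\le1/(2M)$. Suppose that:*

- *every projection of every $\sigma_i$ is an interval of the grid, and no interval is used by two segments;*
- *for each segment, with length $\ell$ and projections $J_1,\dots,J_M$, the $\beta$-mass of $\{u_j\in J_j,\ u_{j'}\in J_{j'}\}$ is at most $\ell/(2M^2)$ whenever $j\ne j'$.*

*Then $G\in\operatorname{mix}\mathcal S_{5n}$.*

**Proof.** Group the intervals into classes. The $M$ projections of a segment form one class, and every other interval forms a class alone. Call a cell *exposed* at its side $J$ if another of its sides lies in the class of $J$. Let $x_Q$ be the $\beta$-mass of the cell $Q$, and let $e_J$ be the total mass of the cells exposed at $J$. By hypothesis,
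$$e_J<|J|/(2M).\tag{2}$$

Consider all nonnegative vectors $(x_Q)$ that preserve, for every $J$, both $e_J$ and the total mass of the cells with side $J$. They form a polytope defined by at most $2n$ equations, so its vertices have at most $2n$ nonzero entries. Each vertex, together with the given segments, defines a copula satisfying (2). By convexity we may assume that at most $2n$ cells have positive mass.

Regard each interval as a circle. We allocate to each cell $Q$ a random subset of length $x_Q$ in each of its sides, using independent randomness for different classes.

*A class with one interval.* Starting from a uniform point, allocate consecutive arcs to the cells in a fixed order.

*The class of a segment with length $\ell$ and weight $w$.* Identify its $M$ circles with $\mathbb R/\ell\mathbb Z$ by translation, and proceed in three steps.

1. On each circle $J$, place an arc $A_J$ of length $e_J$. The $M$ positions are independent and uniform. Divide $A_J$ among the cells exposed at $J$, in a fixed order.
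2. Choose $\tau$ uniformly among the points for which $[\tau,\tau+w\ell)$ misses all $M$ arcs $A_J$. This is possible because the forbidden set has measure at most $\sum_J(e_J+w\ell)<\ell$. Allocate this arc to the segment on every circle.
3. On each circle, start at $\tau+w\ell$, skip $A_J$, and allocate what remains to the other cells in a fixed order.

The allocations fill every interval exactly, since $G$ has uniform margins. Let $\gamma_{Qj}:[0,x_Q)\to[0,1]$ run at unit speed through the set allocated to $Q$ on axis $j$.

Fix $t$. The construction in each class is invariant in law under a common rotation, so $\gamma_{Qj}(t)$ is uniform on the $j$th side of $Q$. These $M$ variables are also independent. Indeed, different classes are independent. If $Q$ has several sides in one class, it is exposed at all of them, and the corresponding variables are fixed translates of the independent positions in step 1.

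It follows that the image of Lebesgue measure under $t\mapsto(\gamma_{Qj}(t))_j$ has mean $\beta1_Q$. Each $\tau$ is uniform, so the restriction of $\sigma_i$ to its allocated arc has mean $w_i\sigma_i$. The sum $S$ of all these measures has uniform margins and mean $G$.

The parametrizations in an interval $J$ have at most two jumps in total, one at the endpoint of $J$ and one across $A_J$. There are at most $2n$ cells, $n$ segments and $2n$ jumps. Thus $S\in\mathcal S_{5n}$. ∎

### A.2 Proofs for Section 2

**Proof of Theorem 1.** Put
$$q=8L,\qquad N=280M^2L,\qquad m=1120M^3L^2,\qquad\eta=\frac{20ML}{N}=\frac1{14M}.$$
On each cell $Q$ of the $m$-grid, let $b$ equal the minimum $b_Q$ of $c$ over the closed cell. Let $\rho=c-b$. On $Q$ we have $1+c\le e^{L/m}(1+b_Q)$. Hence $\rho$ is $3L(1+b_Q)$-Lipschitz on $Q$, and
$$0\le\rho\le\frac{2L}m(1+b),\qquad0\le1-b_j\le\frac{4L}m.\tag{3}$$

*Step 1: writing $\rho$ as an integral of segments.* Parametrize $Q$ by $y+t\mathbf 1$, with $y$ on one of its $M$ lower faces. The Jacobian is one, and the faces have total area $Mm^{1-M}$. For each $y$ and each height $h>0$, the set $\{t:\rho(y+t\mathbf 1)>h\}$ is a countable union of intervals. Each interval defines a segment in $Q$. Summing over the intervals and integrating over $y$ and $h$ gives a measure $\nu_Q$ on segments with
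$$\int\sigma\,\nu_Q(d\sigma)=\rho1_Q.$$
Each interval starts either at $t=0$ or at a point where $\rho=h$. By Banach's indicatrix formula, the integral over $h$ of the number of intervals is at most $\rho(y)$ plus the variation of $\rho$ along the chord. This is at most $5L(1+b_Q)/m$. Thus $\nu_Q$ has mass at most $5ML(1+b_Q)|Q|$. Add segments of length zero to make this an equality.

The resulting measure $\nu$ on pairs $(Q,\sigma)$ has total mass $W\le10ML$. Under $\nu/W$, each slab has probability at most $2/m$.

*Step 2: sampling segments with disjoint projections.* We sample and then discard conflicts, as in contention resolution (Chekuri, Vondrák and Zenklusen, 2014). Draw $N$ independent pairs $(Q_i,\sigma_i)$ from $\nu/W$. Keep a pair if its cell shares no slab with the cell of any other draw. Given $(Q_i,\sigma_i)$, this has probability
$$\theta(Q_i)\ge1-2MN/m\ge1/2.$$
Set
$$\Lambda=\sum_{i\text{ kept}}w_i\sigma_i,\qquad w_i=\frac{W}{N\theta(Q_i)}\le\eta.$$
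Then $\mathbb E\Lambda=\rho$ and $\Lambda_j\le\eta$. The total mass of $\Lambda$ is at most $N\eta/m$.

*Step 3: restoring uniform margins.* We apply Lemma 1 with $q$ equal intervals, noting that $q$ divides $m$. For a fixed $t\in I_i$,
$$1+\varphi_{ji}(u_{-j})\ge e^{-2L/q}\big(1+c(t,u_{-j})\big).$$
So $\int\varphi_{ji}\ge2e^{-1/4}-1>1/2$, as required.

The functions $g_j=1-b_j-\Lambda_j$ have a common integral, and $\mathbb Eg_j=0$. By (3), $\|g\|_\infty\le\eta$ and $\|g\|_1\le22ML/m$. Since $\|g\|_*\le q\|g\|_1$, (1) gives
$$|Tg|\le\Big(\frac12+\frac{704M^2L^2}{m}\Big)b\le b.$$
Thus $\beta=b+Tg$ satisfies $0\le\beta\le2c$, and $G=\beta+\Lambda$ is a copula. By linearity, $\mathbb EG=b+\rho=C$.

*Step 4: passing to shuffles.* Drop the segments of length zero, and refine the grid by the endpoints of the projections of the other kept segments. The new grid has $n\le M(m+2N)\le\frac54Mm$ intervals, and $\beta$ is constant on its cells. Each projection is a single interval, because kept segments lie in different slabs.

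It remains to check the last hypothesis of Lemma 2. If $c_{jj'}$ is a bivariate margin of $c$, then $\log(1+c_{jj'})$ is $L$-Lipschitz. Integrating in the second variable gives
$$2\ge\big(1+c_{jj'}(x,y)\big)(1-e^{-L})/L,$$
so $c_{jj'}\le4L$. For a segment of length $\ell\le1/m$, the mass in question is therefore at most $8L\ell^2\le\ell/(2M^2)$.

Lemma 2 shows that $G$, and hence $C$, lies in $\operatorname{mix}\mathcal S_k$ with $k\le\frac{25}4Mm=7000M^4L^2$. Compactness of $\mathcal S_k$ gives $\pi$.

If $c\ge\delta$, take instead $N=\lceil40M^2L/\delta\rceil$ and $m=4MN$. Then $\|g\|_\infty\le20ML/N\le\delta/(2M)$. In Step 3 use $Tg=\sum_jg_j(u_j)-(M-1)\int g_1$, for which $|Tg|\le\delta\le b$. The other steps are unchanged, and $k\le25M^2N\le1025M^4L/\delta$. ∎

**Proof of Corollary 1.** Averaging over the $m$-grid interpolates the distribution function multilinearly, so it is linear and $1$-Lipschitz for $d$. The members of $\mathcal D_k$ with $m\le M/\varepsilon$ lie in at most $M/\varepsilon$ such images of $\mathcal S_k$. The others lie within $\varepsilon$ of $\mathcal S_k$. Hence $\mathcal D_k$ has finite dimension.

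Take $m=\lfloor R^{1/M}\rfloor$. The average of $c$ differs from $c$ by at most $L/m\le2LR^{-1/M}$. By Theorem 1, it lies in the convex hull of the averaged $k$-shuffles, which form a compact set in an affine space of dimension less than $m^M$. Carathéodory's theorem completes the proof. ∎

**Proof of Theorem 2.** Assume $L\ge1$ and fix $0<\varepsilon\le1/4$. Let $\Psi_1,\dots,\Psi_M$ be independent random maps of $[0,1]$ into itself. With probability $1/(1+2\varepsilon)$, let $\Psi_j(t)=(\varepsilon+t)/(1+2\varepsilon)$. Otherwise let $\Psi_j$ be a constant, chosen uniformly outside the range of that affine map. An independent uniform variable is sent by $\Psi_j$ to a uniform variable. Hence
$$\tilde c(u)=\mathbb E\,c\big(\Psi_1(u_1),\dots,\Psi_M(u_M)\big)$$
is a copula density. Moreover, $\log(1+\tilde c)$ is $L$-Lipschitz in the coordinates
$$z(u_j)=\log\frac{\varepsilon+u_j}{\varepsilon+1-u_j}\in[-D,D],\qquad D=\log(1+1/\varepsilon)\ge1.$$

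On $[\sqrt\varepsilon,1-\sqrt\varepsilon]$, $z$ differs from the logit by at most $\sqrt\varepsilon$. If all coordinates lie in this interval, then $1+\tilde c\ge(1+2\varepsilon)^{-M}e^{-L\sqrt\varepsilon}(1+c)$. The rest of the cube has $C$-mass at most $2M\sqrt\varepsilon$. Therefore
$$\|c-\tilde c\|=2\int(c-\tilde c)_+\le K\sqrt\varepsilon.$$
It now suffices to prove that $\tilde c\in\operatorname{mix}\mathcal S_k$ with $k\le KD^2$.

We repeat the proof of Theorem 1 for $\tilde c$, using intervals of equal $z$-length. Take $q=\lceil16LD\rceil$, let $m$ be a multiple of $q$, and put $h=2D/m$. Then (3) holds with $h$ in place of $1/m$, and the hypothesis of Lemma 1 holds as before.

The derivative $\omega=dt/dz$ is at least $\frac12\min(t,1-t)$, and $\log\omega$ is $1$-Lipschitz in $z$. So $|I_{i+1}|\ge\kappa\min(t_i,1-t_i)$, and $\|g\|_*\le K\|g\|_\infty$. Hence there is a constant $0<\eta\le1/(2M)$ such that $\|g\|_\infty\le\eta$ implies $|Tg|\le b$.

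For fixed $x$, consider $(1+\tilde c_{jj'}(x,\cdot))\,\omega$ as a function of $z$. It has integral $2$ and an $(L+1)$-Lipschitz logarithm, so it is at most $K$. Thus every interval $I$ of the fine grid satisfies
$$\int_I\big(1+\tilde c_{jj'}(x,y)\big)\,dy\le Kh.\tag{4}$$

A cell $Q$ with side lengths $a_j$ has lower faces of total area $|Q|\sum_j1/a_j$. Along a chord, each $z(u_j)$ is monotone and changes by at most $h$. In Step 1 we may therefore give $\nu_Q$ the mass
$$Kh(1+b_Q)|Q|\sum_j1/a_j.$$
Summing over cells gives $\kappa D\le W\le KD$. By (4), a slab has $\nu$-mass at most $Kh(2+Kmh)\le KhD$, and hence probability at most $Kh$.

Choose $N\le KD$ large enough that $2W/N\le\eta$ for every $m$. Then choose $m\le KD^2$ large enough that:

- the probability of discarding a draw, which is at most $KNh$, is at most $1/2$;
- $4Lh\le\eta$;
- the bound in (4) is at most $1/(4M^2)$.

Steps 2 and 3 now apply. So does Lemma 2, by (4) and $\beta\le2\tilde c$. This gives $k\le5M(m+2N)\le KD^2$. ∎

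### A.3 Proofs for Section 3

We first record three facts.

**(a)** If $F$ is a finite linear combination of indicators of boxes, then $G\mapsto\int F\,dG$ is affine and $d$-continuous. It has the same supremum on $\mathcal F$ and on $\operatorname{mix}\mathcal F$. So if $e$ is the worst-case total variation error of $\operatorname{mix}\mathcal F$ on a class containing $C$, then
$$\|F\|_\infty\,e\ge\int F\,dC-\sup_{G\in\mathcal F}\int F\,dG.\tag{5}$$

**(b)** If $\mathbb Ee^{\lambda X_i}\le B$ for $i\le N$ and some $\lambda>0$, then $\mathbb E\max_iX_i\le\lambda^{-1}\log(NB)$.

**(c)** A family with at most $p^p$ members has dimension at most $Kp$. Indeed, rounding distribution functions on a grid covers all of $\mathcal C$ by $\exp\{K\varepsilon^{-M}\log(1/\varepsilon)\}$ sets of diameter at most $\varepsilon$. This suffices when $\varepsilon^{-M}\le p$. Otherwise $p^p\le\varepsilon^{-Mp}$.

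For the upper bounds it is enough to construct families of dimension at most $Kp$, since rescaling $p$ does not affect the statements.

**Proof of Theorem 3, lower bound in part 1.** Let $\mathcal F$ have dimension at most $p$, and let $n$ be a multiple of $4$. Attach independent fair variables $\xi_I\in\{0,1\}$ to the $n/4$ intervals of the $n$-grid in $[0,1/4]$. Define
$$\phi(t)=n^{1-s}\sum_I\xi_I\operatorname{dist}(t,\mathbb R\setminus I),\qquad\psi(t)=\max\{-1,\min(1,4t-2)\},$$
and put $w(t)=-\psi(t)-\phi(t)+\phi(1-t)$. Both $w$ and $\psi$ have integral zero and are bounded by one. Their $s$-Hölder constants are at most $6$ and $4$. Thus $c=1+w(u_1)\psi(u_2)$ belongs to $\mathcal H(s,10)$. It equals $\phi(u_1)$ when $u_1,u_2\le1/4$.

Let $F=\sum_I(4\xi_I-3)1\{u_1\in I,\ u_2\le1/4\}$. Then $\mathbb E\int F\,dC=n^{-s}/128$. For a fixed copula $G$, put $y_I=\frac n2G(u_1\in I,\ u_2\le1/4)$. Uniform margins give $y_I\le1/2$, so
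$$\mathbb E\exp\Big(\frac n2\int F\,dG\Big)=\prod_Ie^{-y_I}\cosh(2y_I)\le\prod_Ie^{-y_I+2y_I^2}\le1.$$

Also $|\int F\,d(G-G')|\le3n\,d(G,G')$. Apply (b) to an $n^{-2}$-net of $\mathcal F$, and take expectations in (5). This gives
$$3e\ge\frac{n^{-s}}{128}-\frac{4p\log n+3}{n}.$$
Taking $n^{1-s}$ close to a large constant times $p\log p$ proves the bound. ∎

**Proof of Theorem 3, lower bounds in parts 2 and 3.** Attach independent fair signs $\xi_I$ to the dyadic intervals of length $2^{-l}$, $0\le l\le J$. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Put
$$f=\sum_{l=0}^J2^{l/2}\sum_{|I|=2^{-l}}\xi_Ih_I,\qquad w(t)=a\sum_{l=0}^J2^{-ls}\sum_{|I|=2^{-l}}\xi_I1_I(t)\sin(2^{l+1}\pi t).$$
The $l$th inner sum in $w$ has integral zero, is bounded by one, and is $2^{l+1}\pi$-Lipschitz. So the supremum norm and the $s$-Hölder constant of $w$ are at most $Ka$. For a small constant $a>0$, the density $c=1+w(u_1)(1-2u_2)$ belongs to $\mathcal H_\delta(s,L)$.

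Let $F=f(u_1)\operatorname{sign}(1-2u_2)$. Then $\|F\|_\infty\le2^{J/2+2}$, and
$$\mathbb E\int F\,dC=\frac a\pi\sum_{l=0}^J2^{l(1/2-s)}.$$
For a fixed copula $G$, we have $\int F\,dG=\int_0^1fg$ for a nonrandom $g$ with $|g|\le1$. By Bessel's inequality, this is a sum of independent signs whose squared coefficients total at most one. Its moment generating function is therefore at most $e^{\lambda^2/2}$.

As a function of $(u_1,u_2)$, $F$ is constant on each of $2^{J+2}$ rectangles. Hence moving $G$ by $2^{-2J-6}$ in $d$ changes $\int F\,dG$ by at most one. Now (b) and (5) give, for $J\ge1$,
$$2^{J/2+2}e\ge\frac a\pi\sum_{l=0}^J2^{l(1/2-s)}-K\sqrt{pJ}.$$
If $s<1/2$, take the least $J$ for which $2^{J(1-2s)}$ exceeds a large constant times $p\log p$. Then $e\ge\kappa2^{-Js}$, as required. If $s=1/2$, take $J$ to be a large constant times $p$. Then $e\ge\exp(-Kp)$. ∎

For the upper bounds, call the cells of the $2^l$-grid the cubes of *level* $l$. A *transversal* consists of the $2^l$ cubes with indices $(i,i+x_2,\dots,i+x_M)$ modulo $2^l$, for fixed $x_2,\dots,x_M$. The $2^{l(M-1)}$ transversals partition the grid, and each meets every slab once.

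**Proof of Theorem 3, upper bound in part 1.** Let $c\in\mathcal H(s,L)$. On each cube of level $l$, let $b^{(l)}$ be the minimum of $c$, rounded down to a multiple of $2^{-l}$. These functions increase with $l$. With $A=2(L+1)$, both $c-b^{(l)}$ and $r_l=b^{(l)}-b^{(l-1)}$ lie in $[0,A2^{-ls}]$.

Fix a large power of two $q$, and put $\eta=1/\{M(7+4q)\}$. Then fix a large $l_0$, and put $b=b^{(l_0)}$. These choices can be made independently of $c$ so that $1-b_j\le\eta$ and Lemma 1 applies with $q$ equal intervals, because
$$\int\varphi_{ji}\ge1-L(2/q)^s-A2^{-l_0s}.$$
For any density $\Lambda\ge0$ with margins at most $\eta$, (1) shows that
$$G=\Lambda+b+T\big((1-b_j-\Lambda_j)_j\big)$$
is a copula.

Let $J>l_0$ and let $t$ be a power of two. Put $t_l=\min(2^l,t)$ and $\lambda_l=A2^{l(1-s)}/(\eta t_l)$. Then
$$\sum_{l_0<l\le J}\lambda_l\le K2^{-l_0s}+K2^{J(1-s)}/t,$$
with $K$ independent of $l_0$. The sum is at most one if $l_0$ is large enough and $t$ is of order $2^{J(1-s)}$ with a large enough constant.

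Split each transversal of level $l$ into fixed groups of $t_l$ cubes. Generate $\Lambda$ as follows. Choose level $l\in(l_0,J]$ with probability $\lambda_l$, and put $\Lambda=0$ with the remaining probability. Choose a group of level $l$ uniformly. Keep each of its cubes $Q$ with probability $2^{ls}r_l(Q)/A$, and give each kept cube density $\eta2^{l(M-1)}$.

The margins of $\Lambda$ are at most $\eta$. Level $l$ contributes
$$\lambda_l\cdot t_l2^{-lM}\cdot\frac{2^{ls}r_l}{A}\cdot\eta2^{l(M-1)}=r_l$$
to its mean. Hence $\mathbb EG=b^{(J)}+T\big((1-b^{(J)}_j)_j\big)$, and (1) gives $\|\mathbb EG-C\|\le K2^{-Js}$.

Since $c\le1+L$, there are only a bounded number of possibilities for $b$. There are at most $1+J2^{JM}2^t$ possibilities for $\Lambda$. So, as $c$ varies, $G$ ranges over at most $\exp(K2^{J(1-s)})$ copulas. Take the largest $J$ for which this is at most $p^p$, and apply (c). ∎

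The remaining bounds need a small set of sign vectors whose convex hull contains a cube. Random sets with this property are known (Litvak et al., 2005). We give a direct construction from four-wise independence (Joffe, 1974) and the fourth moment method (Berger, 1997).

**Lemma 3.** *Let $t\le n$ be powers of two. There is a set $Z\subset\{-1,1\}^n$ with $|Z|\le2^tn^4$ whose convex hull contains $[-a,a]^n$, where $a=\sqrt{t/(3n)}$.*

**Proof.** Put $r=n/t$. The case $r=1$ is trivial. Otherwise, evaluate a uniformly random polynomial of degree at most three at all points of the field with $r$ elements, and apply a balanced map to $\{-1,1\}$. This gives a vector $h$ of four-wise independent fair signs that takes at most $r^4$ values.

For $y\in\mathbb R^r$, we have $\mathbb E\langle h,y\rangle^2=\|y\|_2^2$ and $\mathbb E\langle h,y\rangle^4\le3\|y\|_2^4$. Hölder's inequality gives $\mathbb E|\langle h,y\rangle|\ge\|y\|_2/\sqrt3\ge a\|y\|_1$. Let $Z$ consist of all vectors $(\pm h,\dots,\pm h)$ with $t$ blocks. For $y=(y^1,\dots,y^t)\in\mathbb R^n$,
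$$\max_{z\in Z}\langle z,y\rangle\ge\mathbb E\sum_i|\langle h,y^i\rangle|\ge a\|y\|_1.$$
The claim follows by comparing support functions. ∎

**Proof of Theorem 3, upper bounds in parts 2 and 3, and part 4.** Theorem 1 covers $\mathcal H(1,L)$. Let $c\in\mathcal H_\delta(s,L)$, and let $c^{(l)}$ be its average over the cubes of level $l$. The Haar expansion reads
$$c^{(l+1)}-c^{(l)}=\sum_{i=1}^{2^M-1}\sum_{Q\text{ of level }l}a_{Qi}h_{Qi},\qquad|a_{Qi}|\le L2^{-ls}.$$
Here $h_{Qi}$ equals $\pm1$ on $Q$, vanishes elsewhere, and has integral zero.

Put $\eta=\delta/M$ and $P\Lambda=\Lambda-\sum_j\Lambda_j(u_j)+(M-1)\int\Lambda$. The function $P\Lambda$ has zero margins. The map $P$ annihilates constants and fixes functions with zero margins. If $\Lambda\ge0$ has margins at most $\eta$, then $P\Lambda\ge-\delta$.

*The family.* Fix a large $l_0$. For $l\ge l_0$, let $t_l$ be the largest power of two not exceeding $\min(2^l,pl)$. Let $Z_l$ be given by Lemma 3 with $n=2^l$ and $t=t_l$. Let $\mathcal F$ consist of the densities $v+P\Lambda$, where $v$ is a vertex of the polytope of level-$l_0$ checkerboard copula densities that are at least $\delta$, and either $\Lambda=0$ or
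$$\Lambda=\frac\eta2\,2^{l(M-1)}\sum_{Q\in\mathcal T}(1_Q+z_Qh_{Qi}).\tag{6}$$
In (6), $l\ge l_0$, $\mathcal T$ is a transversal of level $l$, $1\le i<2^M$ and $z\in Z_l$. The margins of $\Lambda$ are at most $\eta$, so all members of $\mathcal F$ are copulas.

*Its dimension.* At most $2^{Kpr}$ members have level at most $r$. For a member of level $l>r$, the masses that (6) gives to the cubes of level $l$ do not depend on $z$ or $i$. They equal $\eta/2$ times the masses given by the law of
$$(U,U+y_2,\dots,U+y_M)\pmod1,$$
where $U$ is uniform and $y_j=2^{-l}x_j$. The corresponding distribution functions therefore differ by at most $K2^{-r}$. That law depends on $y$ in a $d$-Lipschitz way, and $P$ is bounded for the uniform norm of distribution functions. So these members are covered by $K2^{Mr}$ sets of diameter $K2^{-r}$. It follows that $\mathcal F$ has dimension at most $Kp$.

*Its mixtures.* Put $\lambda_l=(2L/\eta)2^{-ls}\sqrt{3\cdot2^l/t_l}$, and suppose that
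$$(2^M-1)\sum_{l_0\le l<J}\lambda_l\le1.\tag{7}$$
Choose each pair $(l,i)$ with $l_0\le l<J$ with probability $\lambda_l$, and put $\Lambda=0$ with the remaining probability. Choose $\mathcal T$ uniformly. By Lemma 3, we can then choose $z\in Z_l$ with conditional means $\mathbb Ez_Q=2a_{Qi}/(\eta\lambda_l)$. Choose $v$ with mean $c^{(l_0)}$.

The mean of $\Lambda$ is a constant plus $c^{(J)}-c^{(l_0)}$. Thus $c^{(J)}=\mathbb E(v+P\Lambda)$ belongs to $\operatorname{mix}\mathcal F$, and $\|c-c^{(J)}\|\le L2^{-Js}$.

Finally, $\lambda_l\le K2^{-ls}+K2^{l(1/2-s)}(pl)^{-1/2}$. With $l_0$ large enough, (7) holds whenever
$$\sum_{1\le l<J}2^{l(1/2-s)}l^{-1/2}\le\kappa\sqrt p.$$
For $s<1/2$ this allows $2^{J(1-2s)}\asymp p\log p$. For $s=1/2$ it allows $J\asymp p$. For $s>1/2$ and large $p$ it allows every $J$, so $C\in\operatorname{mix}\mathcal F$. ∎

**Proof of Theorem 4.** The checkerboard copulas on the $n$-grid form a polytope defined by nonnegativity and $Mn$ equations. A vertex has at most $Mn$ nonzero entries and is determined by its support. So there are at most $(n^M+1)^{Mn}$ vertices, and their mixtures come within $M/n$ of every copula. Taking $n=\lfloor\kappa p\rfloor$ and using (c) proves the upper bound.

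For the lower bound, let $I_1,\dots,I_n$ be the intervals of the $n$-grid. For a uniformly random permutation $\tau$, put
$$D_\tau=\bigcup_i\{u_1\in I_i,\ u_2\in I_{\tau(i)}\}.$$
For a copula $G$, the matrix $y_{ii'}=nG(u_1\in I_i,\ u_2\in I_{i'})$ is doubly stochastic. Since $n^y\le1+ny$ on $[0,1]$,
$$\mathbb E\,n^{nG(D_\tau)}\le\frac1{n!}\prod_i\sum_{i'}n^{y_{ii'}}\le\frac{(2n)^n}{n!}\le e^{2n}.$$
The map $G\mapsto G(D_\tau)$ is $4n$-Lipschitz. Applying (b) to a $1/(16n)$-net of $\mathcal F$ gives
$$\mathbb E\sup_{G\in\mathcal F}G(D_\tau)\le\frac14+\frac{2n+p\log(16n)}{n\log n}.$$
For $n=\lceil8p\rceil$ and large $p$, this is at most $1/2$. So, for some $\tau$, every $G\in\operatorname{mix}\mathcal F$ has $G(D_\tau)\le1/2$. A shuffle carried by $D_\tau$ is then at distance at least $1/(8n)$ from $\operatorname{mix}\mathcal F$. ∎

### A.4 Proofs for Section 4

**Proof of Proposition 1.** Suppose that a shuffle $S$ equals $\int G\,\pi(dG)$, with $\pi$ carried by $\overline{\mathcal F}$. Then $\pi$-almost every $G$ is carried by the support of $S$. This support has exactly one point above all but finitely many values of $u_1$. Since $G$ has a uniform first margin, $G=S$. Hence $S\in\overline{\mathcal F}$.

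Shuffles are dense in $(\mathcal C,d)$ (Mikusiński and Taylor, 2010). So every open subset of $\mathcal C$ contained in $\operatorname{mix}\mathcal F$ is contained in $\overline{\mathcal F}$. The reverse inclusion is immediate. ∎

**Proof of Proposition 2.** The quantity $V(C)$ is the supremum of $\int C(t,\frac12,1,\dots,1)\phi''(t)\,dt$ over smooth $\phi$ with compact support in $(0,1)$ and $|\phi|\le1$. It is therefore the restriction of a lower semicontinuous extended seminorm. This proves the first assertion.

Let $w$ be the displayed series. It has integral zero, and $|w|\le1$. Also
$$|w(t)-w(t')|\le\sum_l\min(2^{1-l},\pi|t-t'|),$$
so $w$ is $s$-Hölder for every $s<1$. By Hardy (1916), $w$ has no finite derivative anywhere, so its variation is infinite. The conditional probability defining $V$ is $1/2+aw(t)/4$, and hence $V=\infty$. ∎

**Proof of Corollary 2.** By Proposition 1, it suffices to show that each of the finitely many families is nowhere dense. Otherwise its closure contains $(1-\lambda)C_0+\lambda\mathcal C$ for some $C_0$ and $\lambda>0$. Each of the four properties passes to the closure, and then from this set to $\mathcal C$.

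But $\mathcal C$ is not tame, by Proposition 2. It does not have finite dimension, by Theorem 4. It also contains copulas that are not exchangeable and copulas that are not radially symmetric. ∎
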